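# Averaging Iterates and Observations on the Boundary: A Local-Time Limit for Recursive Estimation of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study recursive maximum-likelihood estimation with averaging of both iterates and observations when the true parameter lies on or near the boundary of a convex constraint set. The models are hidden Markov models and autoregressions with Markov regime that satisfy smoothness, moment, mixing, and nondegeneracy conditions. The iterates are assumed to converge, and we prove that they do under a monotonicity condition. The averaged estimate is then root-$n$ consistent for every compact convex constraint set with nonempty interior. For polyhedra and regular $C^2$ constraints, its limit law is that of the boundary term of a reflected Brownian motion. At a smooth boundary point, the estimate is locally asymptotically minimax, and the usual Wald regions keep their nominal level. At a corner, the limiting quadratic risk is at most twice the Cramér–Rao value, and no smaller factor works in all dimensions.**

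***Index Terms*—Averaging, boundary parameter, hidden Markov estimation, local time, rate of convergence, recursive estimation.**

## I. Introduction

The parameters of a hidden Markov model (HMM), or of an autoregressive (AR) model with Markov regime, obey inequality constraints, and the true value often meets one of them with equality. A transition may be forbidden, two ordered variances may coincide, or a coefficient of known sign may vanish. Recursive estimators enforce the constraints by projection. Their rates, however, are usually derived at an interior point, where the projection is eventually idle.

Krishnamurthy and Yin [1] accelerated the recursive maximum-likelihood estimation (RMLE) algorithm by a projected form of Bather's scheme [2]–[4]:

$$\varphi_{n+1}=\Pi_G(\bar\varphi_n+\varepsilon_n n\bar S_n),\qquad \bar\varphi_n=\frac1n\sum_{i=1}^n\varphi_i,\quad \bar S_n=\frac1n\sum_{i=1}^nS_i. \tag{1}$$

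Here $S_i$ is the incremental score, $\Pi_G$ is the Euclidean projection onto the constraint set $G$, and $\varepsilon_n=\varepsilon_1n^{-\gamma}$ with $\varepsilon_1>0$ and $1/2<\gamma<1$. When the true parameter $\varphi^*$ is interior, $\bar\varphi_n$ has the same limit law as the Polyak–Ruppert average of the ordinary iterates [5], [6]. Averaging the observations then gains nothing asymptotically. We ask what it does when $\varphi^*$ is on the boundary.

An example suggests that the two schemes then differ. Let $Y_n$ be independent $N(\varphi^*,1)$ variables, with $G=[0,\infty)$, $\varphi^*=0$, and $\varepsilon_1\le1$. The ordinary iterate $\varphi_{n+1}=[(1-\varepsilon_n)\varphi_n+\varepsilon_nY_n]^+$ dominates both zero and the unprojected iterate, which is Gaussian with variance asymptotic to $\varepsilon_n/2$. The mean of its average is therefore at least of order $n^{-\gamma/2}$, and the root-$n$ rate is lost.

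In (1), by contrast, $n\bar\varphi_n$ is nondecreasing, and it grows only when $Y_1+\dots+Y_n$ is close to it or above it. One expects it to follow the running maximum of this random walk. That maximum is asymptotically distributed as $\sqrt n\,|N(0,1)|$, so the squared error would have the same limit law as at an interior point.

Earlier results do not cover this situation. The normal limits for RMLE in [1], [7] concern interior points, as does the convergence theory in [8]. For constrained problems, Duchi and Ruan [9] and Davis, Drusvyatskiy, and Jiang [10] obtained asymptotically optimal recursive algorithms under strict complementarity. That condition fails for a correctly specified likelihood at a boundary point, because the mean score vanishes there. Buche and Kushner [11] found reflected diffusion limits for the unaveraged iterates, on the scale $\sqrt{\varepsilon_n}$. Finite-time bounds that allow boundary equilibria and Markov noise appear in [12].

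Offline, the constrained maximum-likelihood estimator has a nonnormal limit with mass on the boundary [13]–[15]. Ketz [16] restored standard inference by using an estimator that may leave the constraint set. To our knowledge, the boundary behavior of (1) has not been studied.

Our contributions, under conditions C1)–C4) and the convergence assumption A1) of Section II, are as follows.

1) In Section III, we show that $\bar\varphi_n$ is root-$n$ consistent wherever $\varphi^*$ lies in $G$. In the Fisher metric, its asymptotic quadratic risk is at most $4p$, where $p$ is the number of parameters and also the Cramér–Rao value. We also give a sufficient condition for A1).

2) In the same section, we find the limit law when $G$ is locally a smooth image of a cone. The summed scores converge to a Brownian motion reflected in the polar of the tangent cone, and the summed errors converge to its boundary term. The result includes local alternatives.

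3) In Section IV-A, we prove that $\bar\varphi_n$ is locally asymptotically minimax at a smooth boundary point. The ordinary Wald regions are asymptotically exact on the boundary and valid near it. The algorithm needs no matrix gain and no knowledge of which constraints are active.

4) In Section IV-B, we show that the limiting risk at a corner with $k$ independent active constraints is at most $p+k$. For each $k\ge2$, there are corners where it exceeds $p+k-2$.

The proofs borrow three devices. We view (1) as a form of dual averaging [17] and use the standard regret argument [18]. Markov noise is treated by a Poisson equation [19]. The corner bound uses time reversal in the manner of Lyons and Zheng [20].

## II. Problem Formulation

### A. Signal Model

Let $G\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $\varphi^*\in G$. The process $\{X_n,Y_n\}_{n\in\mathbb Z}$ is stationary, and $X_n\in\{1,\dots,r\}$. Given the past, $X_n$ is drawn from row $X_{n-1}$ of the transition matrix $A(\varphi^*)=(a_{ij}(\varphi^*))$. Given the past and $X_n=i$, the observation $Y_n$ has density $f_i(Z_n;\varphi^*)$ with respect to a fixed measure, where $Z_n=(Y_n,\dots,Y_{n-d})$. An HMM has $d=0$.

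We write $\mathcal F_n=\sigma(Y_j,\,j\le n)$ and $E_n=E(\cdot\mid\mathcal F_n)$. A prime denotes transpose. The constants $\kappa>0$ and $\rho\in(0,1)$ may change from line to line.

C1) The matrix $A(\varphi)$ is $C^3$ near $G$ and stochastic on $G$. Moreover, one of the following holds.

- a) Its entries are positive on $G$.
- b) $A(\varphi)\ge A_0$ entrywise on $G$ for a fixed nonnegative primitive matrix $A_0$, and the ratios $f_i(z;\varphi)/f_j(z;\varphi)$ are bounded.

C2) Each $f_i(z;\cdot)$ is positive and $C^3$ near $G$. On $G$, the derivatives of $\log f_i$ of orders one to three are bounded by a function $\Lambda(z)\ge1$, and $\Lambda(Z_0)$ has moments of all orders. At $\varphi^*$, the first and second derivatives of $f_i$ integrate to zero in the current observation.

C3) The sequence $\{Y_n\}$ is $\beta$-mixing at an exponential rate.

Condition C3) holds when $\{X_n,Z_n\}$ is geometrically ergodic, as assumed in [1]. Case b) of C1) allows zero transition probabilities.

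### B. Prediction Filter and Algorithm

We write the filter in terms of the logarithms $v=(v_1,\dots,v_r)$ of the predicted state probabilities. Define

$$\ell_n(v,\varphi)=\log\sum_ie^{v_i}f_i(Z_n;\varphi),\qquad F_{n,j}(v,\varphi)=\log\sum_i\pi_{n,i}\,a_{ij}(\varphi),$$

where $\pi_{n,i}=e^{v_i-\ell_n(v,\varphi)}f_i(Z_n;\varphi)$. The filter, its derivative, and the score are

$$v_{n+1}=F_n,\qquad w_{n+1}=(\partial_vF_n)w_n+\partial_\varphi F_n,\qquad S_n'=(\partial_v\ell_n)w_n+\partial_\varphi\ell_n, \tag{2}$$

with all functions evaluated at $(v_n,\varphi_n)$. We start from a fixed $\varphi_1\in G$, a fixed positive probability vector $e^{v_1}$, and $w_1=0$. Equations (1) and (2) are the algorithm of [1, Sec. IV], with the filter run at the current estimates.

When the parameter is frozen at $\varphi$, the score has a stationary version $s_n(\varphi)$, constructed in Lemma 3.1. Put

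$$s_n=s_n(\varphi^*),\qquad H(\varphi)=Es_n(\varphi),\qquad J=Es_ns_n'.$$

C4) The Fisher information $J$ is nonsingular.

The rate results use the following assumption, as do those of [1]. Theorem 3.3 gives a sufficient condition for it.

A1) $\varphi_n\to\varphi^*$ with probability one (w.p. 1).

Throughout, we use the notation

$$x_n=\varphi_n-\varphi^*,\quad \bar x_n=\bar\varphi_n-\varphi^*,\quad T_n=n\bar S_n,\quad M_n=\sum_{i=1}^ns_i,\quad \Sigma_n=\sum_{i=1}^n|x_i|^2.$$

By the characterization of a projection, the vector

$$U_n=T_n-(x_{n+1}-\bar x_n)/\varepsilon_n \tag{3}$$

is an outward normal to $G$ at $\varphi_{n+1}$, possibly zero.

*Remark 2.1:* Differencing (1) gives

$$\varphi_{n+1}=\varphi_n+\varepsilon_nS_n+\big[\varepsilon_n-(1-\tfrac1n)\varepsilon_{n-1}\big]T_{n-1}-\varepsilon_nU_n+(1-\tfrac1n)\varepsilon_{n-1}U_{n-1}.$$

The last term almost undoes the previous projection. It is missing from the corresponding recursion in [1, Sec. IV-A]. This does not matter once the iterates stay in the interior, but it governs the behavior on the boundary. We therefore do not use the convergence theorem stated there.

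### C. Constraint Set and Skorokhod Problem

For the limit law, we assume that $G$ is cone reducible at $\varphi^*$ in the following sense; see [21].

A2) There are a closed convex cone $K$ and a $C^2$ diffeomorphism $\Theta$ near $0$, with $\Theta(0)=0$ and $\partial\Theta(0)=I$, such that for small $x$, $\varphi^*+x\in G$ if and only if $\Theta(x)\in K$.

Then $K$ is the tangent cone of $G$ at $\varphi^*$. Condition A2) holds for polyhedra. It also holds for $C^2$ inequality constraints whose active gradients are linearly independent, as one sees by using the active constraints as coordinates.

Let $\mathcal K=J^{1/2}K$, and let $\mathcal D=J^{-1/2}K^\circ$ be its polar cone. Denote the linear span of $\mathcal D$ by $\mathcal E$, its dimension by $k$, and the orthogonal projection onto it by $P_{\mathcal E}$. For independent constraints, $k$ is the number that are active.

Let $b$ be a continuous path in $\mathbb R^p$ with $b(0)=0$. There is a unique decomposition $b=W+L$ into continuous paths starting at zero such that

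$$W(t)\in\mathcal D,\qquad L(t)-L(s)\in\mathcal K\ \ (s\le t),\qquad \int W'\,d(P_{\mathcal E}L)=0, \tag{4}$$

with $P_{\mathcal E}L$ of locally bounded variation. The map $b\mapsto(W,L)$ is continuous for locally uniform convergence. These statements are the theorem on normal reflection in a convex domain [22], [23], applied to the path $P_{\mathcal E}b$ and the set $\mathcal D$, which has nonempty interior in $\mathcal E$. We call $W$ the *reflection* of $b$ and $L$ its *boundary term*.

## III. Asymptotic Properties

### A. Preliminaries

Write $\xi_n=O_*(b_n)$ if $\|\xi_n\|_{L^q}\le\kappa_qb_n$ for every finite $q$. Write $\xi_n\preceq b_n$ if, w.p. 1, $|\xi_n|=O(n^\eta b_n)$ for every $\eta>0$. By the Borel–Cantelli lemma, the first relation implies the second.

Let $\ell_{n,m}(\varphi)$ be the value of $\ell_n$ obtained by running the filter at the frozen parameter $\varphi$ from time $n-m$. The initial probability vector does not depend on $\varphi$, and its entries exceed a fixed positive constant.

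*Lemma 3.1:* Assume C1) and C2).

a) The suprema over $G$ of the derivatives of $\ell_{n,m}$ of orders one to three are $O_*(1)$, uniformly in $m$. As $m\to\infty$, the gradient and Hessian converge uniformly on $G$, with error $O_*(\rho^m)$, to stationary limits $s_n(\varphi)$ and $\partial s_n(\varphi)$. The limits do not depend on the initial vector.

b) Along the algorithm,

$$S_n=O_*(1),\qquad \varphi_{n+1}-\varphi_n=O_*(\varepsilon_n),\qquad S_n-s_n(\varphi_n)=O_*(\varepsilon_n).$$

*Proof:* Whatever parameters in $G$ are used at the successive steps, the predicted probabilities $u_j=e^{v_j}$ stay bounded away from zero. This is immediate under C1) a). Under C1) b), it follows from $u_{j+1}\ge cA_0'u_j$, for some $c>0$, and primitivity. Hence $v_j$ stays in a fixed box $\mathcal V$.

On $\mathcal V\times G$, the sums $\sum_i\pi_{n,i}a_{ij}$ are bounded away from zero. The derivatives of $F_n$ and $\ell_n$ of orders one to three are therefore at most $\kappa\Lambda(Z_n)^3$. Moreover,

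$$\partial_vF_n=Q-\mathbf 1\pi_n',\qquad Q_{ji}=\frac{\pi_{n,i}a_{ij}}{\sum_l\pi_{n,l}a_{lj}},$$

and $Q$ is stochastic. In case a), its rows have a common component of fixed positive mass. In case b), $Q\ge cA_0'$. Both properties survive averaging. Since $\partial_vF_n$ annihilates constants and agrees with $Q$ modulo constants, Doeblin's argument gives

$$|D_m\cdots D_1|\le\kappa\rho^m \tag{5}$$

whenever each $D_j$ is an average of such Jacobians over $\mathcal V\times G$.

For frozen $\varphi$, the derivative of $v_j$ of order $i\le3$ satisfies

$$v^{(i)}_{j+1}=(\partial_vF_j)v^{(i)}_j+P_j^{(i)},$$

where $P_j^{(i)}$ is a polynomial in the derivatives of $F_j$ and the lower order derivatives of $v_j$. Induction on $i$, using (5) and the inequalities of Minkowski and Hölder, gives $\sup_\varphi|v_j^{(i)}|=O_*(1)$. The same argument gives $w_j=O_*(1)$ in (2), and hence $S_j=O_*(1)$.

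Now run these recursions with two parameter sequences $\psi_j$ and $\tilde\psi_j$. Let $\Delta_j^{(i)}$ be the difference of the quantities of order $i\le2$, where order zero means $v_j$ itself. The mean value theorem gives

$$\Delta^{(i)}_{j+1}=D_j\Delta^{(i)}_j+O_*(1)\Big(|\psi_j-\tilde\psi_j|+\sum_{l<i}|\Delta_j^{(l)}|\Big), \tag{6}$$

with $D_j$ as in (5). Taking equal parameters and different initial conditions, and using induction on $i$, proves a).

For b), we have $T_n=O_*(n)$. The increment of the argument of $\Pi_G$ in (1) is

$$(\bar\varphi_n-\bar\varphi_{n-1})+\varepsilon_nS_n+(\varepsilon_n-\varepsilon_{n-1})T_{n-1}=O_*(\varepsilon_n).$$

Since $\Pi_G$ is nonexpansive, $\varphi_{n+1}-\varphi_n=O_*(\varepsilon_n)$. Finally, apply (6) for $i\le1$ with $\psi_j=\varphi_j$ and $\tilde\psi_j=\varphi_n$. This yields

$$S_n-s_n(\varphi_n)=O_*\Big(\rho^n+\sum_{j\le n}\rho^{n-j}(n-j)\varepsilon_j\Big)=O_*(\varepsilon_n).\qquad\square$$

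*Lemma 3.2:* Assume C1)–C3). Then $\{s_n\}$ is a stationary ergodic martingale difference sequence, and

$$H(\varphi^*+x)=-Jx+O(|x|^2). \tag{7}$$

Moreover,

$$S_n=s_n+H(\varphi_n)+e_n+\nu_n-\nu_{n+1}+\delta_n, \tag{8}$$

where $e_n$ is a martingale difference, $\delta_n=O_*(\varepsilon_n)$, and $|e_n|+|\nu_n|\le\Xi_n|x_n|$ with $\Xi_n=O_*(1)$.

*Proof:* The stationary predictive density is $\sum_iu_{n,i}(\varphi)f_i(Z_n;\varphi)$, where $u_n(\varphi)$ is an $\mathcal F_{n-1}$-measurable probability vector. At $\varphi^*$, it is the conditional density of $Y_n$. By C2), its first two derivatives there integrate to zero. Hence

$$E_{n-1}s_n=0,\qquad E_{n-1}\big[\partial s_n(\varphi^*)+s_ns_n'\big]=0.$$

With the bound on third derivatives in Lemma 3.1, this gives (7). Ergodicity follows from C3).

Put $g_n(\varphi)=s_n(\varphi)-s_n-H(\varphi)$. We claim that every $L^q$ norm of $\sup_\varphi|E_{n-1}\partial g_{n+j}(\varphi)|$ decays exponentially in $j$.

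By Lemma 3.1 a), we may replace $\partial s_{n+j}$ by a function of the observations from time $n+j/2$ on, at an exponentially small cost. This function has an envelope $\Gamma=O_*(1)$. Its conditional and unconditional means differ, uniformly in $\varphi$, by at most

$$\int\Gamma\,d\big|P(\cdot\mid\mathcal F_{n-1})-P\big|,$$

where both measures are restricted to those observations. By C3) and the Cauchy–Schwarz inequality, this quantity has an exponentially small mean. It is also $O_*(1)$, so the claim follows by interpolation.

Consequently, $\nu_n(\varphi)=\sum_{j\ge0}E_{n-1}g_{n+j}(\varphi)$ vanishes at $\varphi^*$ and has an $O_*(1)$ Lipschitz constant. Set

$$\nu_n=\nu_n(\varphi_n),\qquad e_n=g_n(\varphi_n)+\nu_{n+1}(\varphi_n)-\nu_n(\varphi_n).$$

Since $\varphi_n$ is $\mathcal F_{n-1}$-measurable, $E_{n-1}e_n=0$. Thus (8) holds with

$$\delta_n=S_n-s_n(\varphi_n)+\nu_{n+1}(\varphi_{n+1})-\nu_{n+1}(\varphi_n),$$

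which is $O_*(\varepsilon_n)$ by Lemma 3.1 b). □

A square integrable martingale $N_n$ satisfies $N_n=O(1+\langle N\rangle_n^{1/2+\eta})$ w.p. 1 for every $\eta>0$. Hence, for predictable vectors $y_i=O_*(i)$,

$$\sum_{i\le n}y_i's_i\preceq1+\Big(\sum_{i\le n}|y_i|^2\Big)^{1/2},\qquad \sum_{i\le n}y_i'e_i\preceq1+\Big(\sum_{i\le n}|y_i|^2|x_i|^2\Big)^{1/2}. \tag{9}$$

We will also use Hardy's inequality, $\sum_{i\le n}|\bar x_i|^2\le4\Sigma_n$.

### B. Convergence

*Theorem 3.3:* Assume C1)–C4).

a) If $H(\varphi)'(\varphi-\varphi^*)<0$ for all $\varphi\in G\setminus\{\varphi^*\}$, then A1) holds. In particular, it holds if $G$ lies in a sufficiently small neighborhood of $\varphi^*$.

b) Under A1),

$$\Sigma_n\preceq n^{1-\gamma},\qquad T_n-M_n+nJ\bar x_n\preceq n^{1-\gamma}. \tag{10}$$

*Proof:* Under the hypothesis of either part, (7) gives a $\mu>0$ such that, w.p. 1, $H(\varphi_n)'x_n\le-\mu|x_n|^2$ for all large $n$. Define

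$$\Psi_n(x)=T_n'x-\frac{|x-\bar x_n|^2}{2\varepsilon_n}.$$

By (1), $x_{n+1}$ maximizes $\Psi_n$ over $G-\varphi^*$. Let $m_n$ be the maximum. Since $m_{n-1}\ge\Psi_{n-1}(x_{n+1})$ and $\varepsilon_n\le\varepsilon_{n-1}$,

$$m_n-m_{n-1}\le S_n'x_{n+1}+\frac{|x_{n+1}-\bar x_{n-1}|^2-|x_{n+1}-\bar x_n|^2}{2\varepsilon_n}.$$

Use $\bar x_n-\bar x_{n-1}=(x_n-\bar x_{n-1})/n$ and Lemma 3.1 b). The right side is then at most

$$S_n'x_n+\kappa n^{\gamma-1}(|x_n|^2+|\bar x_{n-1}|^2)+O_*(\varepsilon_n).$$

Inserting (8), we obtain for all large $n$

$$m_n-m_{n-1}\le-\frac\mu2|x_n|^2+\kappa n^{\gamma-1}|\bar x_{n-1}|^2+R_n-R_{n-1}+O_*(\varepsilon_n), \tag{11}$$

where, by (9),

$$R_n=\sum_{i\le n}(s_i+e_i)'x_i-\nu_{n+1}'x_{n+1}\preceq1+\Sigma_n^{1/2}.$$

Now sum (11). By Hardy's inequality, the terms in $\bar x$ contribute at most $O(1)+\mu\Sigma_n/8$. Also,

$$m_n\ge\Psi_n(0)\ge-\kappa n^{\gamma-1}\Sigma_n.$$

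It follows that $\Sigma_n\preceq n^{1-\gamma}+\Sigma_n^{1/2}$, which proves the first relation in (10). The second follows by summing (8) and using (7) and (9).

To finish a), suppose that $|x_n|\ge c>0$ for infinitely many $n$. Since $x_{i+1}-x_i\preceq i^{-\gamma}$ and $\gamma>1/2$, for large such $n$ we have $|x_i|\ge c/2$ throughout $n\le i\le n+\sqrt n$. Then $\Sigma_{2n}\ge c^2\sqrt n/4$, contrary to (10). □

### C. Rate of Convergence

The first result needs no regularity of the boundary.

*Theorem 3.4:* Assume C1)–C4) and A1). Then $T_n\preceq n^{1/2}$ and $\bar x_n\preceq n^{-1/2}$. For every $c>0$,

$$\limsup_nE\min\{n\,\bar x_n'J\bar x_n,\ c\}\le4p.$$

In particular, $\{\sqrt n\,\bar x_n\}$ is tight.

*Proof:* Put

$$|y|_*^2=y'J^{-1}y,\qquad \tau_n=\max_{i\le n}|T_i|,\qquad N_n=\sum_{i\le n}T_{i-1}'J^{-1}s_i,$$

with $T_0=0$. We start from

$$|T_n|_*^2=\sum_{i\le n}\big(2T_{i-1}'J^{-1}S_i+|S_i|_*^2\big).$$

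Lemma 3.1 and (10) give $\sum_{i\le n}|S_i-s_i|^2\preceq n^{1-\gamma}$. By the ergodic theorem,

$$\hat J_n:=\frac1n\sum_{i\le n}S_iS_i'\to J\quad\text{w.p. 1}. \tag{12}$$

Thus $\sum_{i\le n}|S_i|_*^2=pn+o(n)$.

In the cross terms, substitute (8) and (7). The linear part of $H$ contributes $-2T_{i-1}'x_i$. This is at most $|\bar x_{i-1}|^2/\varepsilon_{i-1}$, because $\Psi_{i-1}(x_i)\ge\Psi_{i-1}(0)$.

The quadratic remainder and the terms in $e_i$ and $\delta_i$ have total $\preceq1+\tau_nn^{1-\gamma}$. Summation by parts shows that the terms in $\nu_i$ have total

$$\preceq\tau_n+\sum_{i\le n}|x_i|\preceq\tau_n+n^{1-\gamma/2}.$$

Therefore,

$$|T_n|_*^2\le pn+2N_n+\sum_{i<n}\frac{|\bar x_i|^2}{\varepsilon_i}+o(n)+c_n,\qquad c_n\preceq\tau_nn^{1-\gamma}. \tag{13}$$

Here $N_n\preceq1+\tau_n\sqrt n$, and the sum is $\preceq n^\gamma\Sigma_n\preceq n$. Hence $\tau_n^2\preceq n+\tau_n\sqrt n$, so $\tau_n\preceq\sqrt n$. Then (10) gives $\bar x_n\preceq n^{-1/2}$. Returning these bounds to (13), we get

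$$|T_n|_*^2\le pn+2N_n+o(n)\quad\text{w.p. 1}.$$

Fix $\delta>0$. Let $\Omega_n$ be the event that

$$|T_j|_*^2\le(p+\delta)n+2N_j\quad\text{and}\quad|T_j|\le n^{2/3}\qquad\text{for all }j\le n.$$

Then $P(\Omega_n)\to1$. Let $\sigma$ be the first $j$ at which one of these inequalities fails, with $\sigma=n$ on $\Omega_n$. Both inequalities hold at $\sigma-1$, so

$$|T_n|_*^2\,1_{\Omega_n}\le(p+\delta)n+2N_\sigma+\kappa n^{2/3}\max_{i\le n}|s_i|.$$

By optional stopping, $EN_\sigma=0$, and the last term has mean $o(n)$. Thus $E[|T_n|_*^2;\Omega_n]\le(p+\delta)n+o(n)$.

Finally, (10) gives

$$\sqrt nJ^{1/2}\bar x_n=n^{-1/2}J^{-1/2}(M_n-T_n)+o(1),$$

and $E|M_n|_*^2=pn$. Apply Minkowski's inequality on $\Omega_n$ and let $\delta\to0$. □

We next show that, under A2), the algorithm solves a Skorokhod problem up to a negligible perturbation of the input.

*Lemma 3.5:* Assume C1)–C4), A1), and A2). There are $\tilde x_n\in K$ and $\tilde U_n\in K^\circ$ with $\tilde U_n'\tilde x_{n+1}=0$ such that, w.p. 1,

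$$\tilde U_n=T_n+o(\sqrt n),\qquad \sum_{i\le n+1}\tilde x_i=n\bar x_n+o(\sqrt n).$$

*Proof:* For large $n$, set

$$\tilde x_{n+1}=\Theta(x_{n+1}),\qquad \tilde U_n=[\partial\Theta(x_{n+1})']^{-1}U_n.$$

Set the finitely many earlier terms equal to zero. Since $U_n$ is normal to $G$ at $\varphi_{n+1}$, the vector $\tilde U_n$ is normal to $K$ at $\tilde x_{n+1}$. This gives the cone relations and the orthogonality. By Taylor's formula,

$$|\tilde x_n-x_n|\le\kappa|x_n|^2,\qquad|\tilde U_n-U_n|\le\kappa|U_n||x_{n+1}|,$$

and

$$0\le U_n'x_{n+1}=\tilde U_n'\big[\partial\Theta(x_{n+1})x_{n+1}-\Theta(x_{n+1})\big]\le\kappa|U_n||x_{n+1}|^2. \tag{14}$$

The assertion about $\sum\tilde x_i$ now follows from (10).

Because $\varphi^*\in G$, we have $\varepsilon_n|U_n|\le|\bar x_n+\varepsilon_nT_n|$. Theorem 3.4 therefore gives $U_n\preceq\sqrt n$ and $\varepsilon_nU_n\to0$. In view of (3), it remains to prove that $x_{n+1}/\varepsilon_n=o(\sqrt n)$.

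From (3),

$$\varepsilon_nm_n=\varepsilon_nU_n'x_{n+1}+\tfrac12|x_{n+1}|^2-\tfrac12|\bar x_n|^2.$$

By (14), for large $n$,

$$\tfrac12|x_{n+1}|^2\le\varepsilon_nm_n+\tfrac12|\bar x_n|^2\le|x_{n+1}|^2. \tag{15}$$

Let $l=\lfloor n^{(1+\gamma)/2}\rfloor$. Some $j\in[n-l,n)$ satisfies $|x_{j+1}|^2\le\Sigma_n/l$. By (15), the positive part of $m_j$ is $\preceq n^{(1-\gamma)/2}$.

Sum (11) from $j+1$ to $n$. We have

$$\max_{i\le n}|R_i|\preceq n^{(1-\gamma)/2},\qquad l\varepsilon_j=O(n^{(1-\gamma)/2}),\qquad i^{\gamma-1}|\bar x_{i-1}|^2\preceq\varepsilon_i.$$

Hence the positive part of $m_n$ is also $\preceq n^{(1-\gamma)/2}$. Using (15) again, we get $x_{n+1}\preceq n^{(1-3\gamma)/4}$. Thus $x_{n+1}/\varepsilon_n\preceq n^{(1+\gamma)/4}$, and $(1+\gamma)/4<1/2$. □

To describe parameters near the boundary, let $P_n^\varphi$ be the law of $(Y_j)_{j\le n}$ when $(X_1,Y_0,Y_{-1},\dots)$ keeps its stationary law under $\varphi^*$ and the later evolution uses $\varphi$. Write $E_n^\varphi$ for the corresponding expectation.

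*Theorem 3.6:* Assume C1)–C4), A1), and A2) at $\varphi^*$. Let $\varphi^{(n)}\in G$ satisfy $\sqrt n(\varphi^{(n)}-\varphi^*)\to h$, and put $\theta=J^{1/2}h\in\mathcal K$. Let $B$ be a standard Brownian motion in $\mathbb R^p$, and let $W$ and $L$ be the reflection and the boundary term of $B(t)+\theta t$.

Then, under $P_n^{\varphi^{(n)}}$,

$$\Big(\frac{J^{-1/2}}{\sqrt n}T_{\lfloor nt\rfloor},\ \frac{J^{1/2}}{\sqrt n}\sum_{i\le nt}x_i\Big)_{0\le t\le1}\Rightarrow(W,L).$$

In particular,

$$\sqrt nJ^{1/2}(\bar\varphi_n-\varphi^{(n)})\Rightarrow\zeta_\theta:=L(1)-\theta=B(1)-W(1). \tag{16}$$

*Proof:* Build continuous paths $W^n$ and $L^n$, starting at zero, as follows.

- On the first half of $[(j-1)/n,j/n]$, hold $L^n$ fixed and move $W^n$ linearly to $J^{-1/2}\tilde U_j/\sqrt n$.
- On the second half, hold $W^n$ fixed and add $J^{1/2}\tilde x_{j+1}/\sqrt n$ to $L^n$ linearly.

By Lemma 3.5 and the convexity of $\mathcal D$, this pair satisfies (4) exactly. It is therefore the decomposition of $W^n+L^n$.

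Let $B^n(t)=J^{-1/2}M_{\lfloor nt\rfloor}/\sqrt n$. By (10) and Lemma 3.5, $W^n+L^n-B^n\to0$ uniformly on $[0,1]$, w.p. 1 under $\varphi^*$. In the same sense, $(W^n,L^n)$ approximates the pair in the statement.

The functional central limit theorem for stationary ergodic martingale differences gives $B^n\Rightarrow B$ under $\varphi^*$. The log-likelihood ratio of $P_n^{\varphi^{(n)}}$ to $P_n^{\varphi^*}$ is

$$\sum_{j\le n}\big[\ell_{j,j-1}(\varphi^{(n)})-\ell_{j,j-1}(\varphi^*)\big],$$

with the filter started at $P(X_1=\cdot\mid\mathcal F_0)$. By Lemma 3.1 a), Taylor's formula, and the ergodic theorem, it equals

$$\theta'B^n(1)-\tfrac12|\theta|^2+o_P(1). \tag{17}$$

The measures are thus contiguous, so the uniform approximations hold in probability under $P_n^{\varphi^{(n)}}$. Le Cam's third lemma [25, Ch. 6] shows that $B^n$ converges under these measures to $B(t)+\theta t$. Continuity of the reflection map completes the proof. □

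At an interior point, $\mathcal D=\{0\}$, and (16) is the efficient normal limit of [1]. In every case, the limit is independent of $\varepsilon_1$ and $\gamma$.

## IV. Asymptotic Optimality on the Boundary

### A. Smooth Boundary Points

Suppose that $K$ is a half-space, as it is on a $C^2$ part of the boundary or in the relative interior of a facet. Choose orthonormal coordinates in which $\mathcal K=\{y:y_1\ge0\}$. Skorokhod's formula gives

$$\zeta_\theta=\big(\xi,B_2(1),\dots,B_p(1)\big),\qquad \xi=\max_{t\le1}\{B_1(t)+\theta_1t\}-\theta_1. \tag{18}$$

When $\theta_1=0$, $\xi$ is the local time at zero of a reflected Brownian motion.

Let $\mathcal N\sim N(0,I_p)$ and $G_{n,c}=\{\varphi\in G:|\varphi-\varphi^*|\le c/\sqrt n\}$. A loss is *bowl-shaped* if it is nonnegative and symmetric and has convex sublevel sets.

*Theorem 4.1:* Assume C1)–C4), A1), and A2), with $K$ a half-space.

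a) For every closed symmetric convex set $C$ and every $\theta\in\mathcal K$,

$$P(\zeta_\theta\in C)\ge P(\mathcal N\in C),$$

with equality when $\theta_1=0$.

b) For every bounded continuous bowl-shaped loss $\lambda$ and every $c>0$,

$$\lim_n\sup_{\varphi\in G_{n,c}}E_n^\varphi\lambda\big(\sqrt nJ^{1/2}(\bar\varphi_n-\varphi)\big)=E\lambda(\mathcal N).$$

For any sequence of estimators, the corresponding lower limit is at least $E\lambda(\mathcal N)$ in the limit $c\to\infty$. Thus $\bar\varphi_n$ is locally asymptotically minimax.

c) With $\hat J_n$ as in (12), define the Wald region

$$\mathcal C_n=\{\varphi:n(\bar\varphi_n-\varphi)'\hat J_n(\bar\varphi_n-\varphi)\le\chi^2_{p,1-\alpha}\}.$$

Then, for every $c>0$,

$$\lim_n\inf_{\varphi\in G_{n,c}}P_n^\varphi(\varphi\in\mathcal C_n)=\lim_nP(\varphi^*\in\mathcal C_n)=1-\alpha.$$

The same holds for the two-sided Wald interval for any nonzero linear function of $\varphi$.

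*Proof:* Let $\Phi$ and $\psi$ be the standard normal distribution function and density. Mills' ratio $\mathcal R(y)=\Phi(-y)/\psi(y)$ is decreasing. The law of the maximum of a Brownian motion with drift gives, for $y\ge-\theta_1$,

$$P(\xi\le y)=\Phi(y)-e^{2\theta_1(y+\theta_1)}\Phi(-y-2\theta_1)=\Phi(y)-\psi(y)\mathcal R(y+2\theta_1).$$

Therefore, for $y\ge0$,

$$P(|\xi|\le y)-[\Phi(y)-\Phi(-y)]=\psi(y)\times\begin{cases}\mathcal R(y)-\mathcal R(y+2\theta_1),&y\ge\theta_1,\\[2pt] \mathcal R(2\theta_1-y)-\mathcal R(2\theta_1+y),&y<\theta_1.\end{cases}$$

Both expressions are nonnegative. So $|\xi|$ is stochastically smaller than $|\mathcal N_1|$, and the two have the same law when $\theta_1=0$.

The function $u\mapsto P\{(u,B_2(1),\dots,B_p(1))\in C\}$ is even, and it is log-concave by Prékopa's theorem. It is therefore nonincreasing in $|u|$. Since $\xi$ is independent of the other coordinates, a) follows.

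Any sequence $\varphi^{(n)}\in G_{n,c}$ has a subsequence to which Theorem 3.6 applies. Applying a) to the sublevel sets of $\lambda$ gives the upper bound in b), and $\varphi=\varphi^*$ attains it.

For the lower bound, (17) shows that the local experiments converge to the Gaussian shift experiment on $\mathcal K$. Every $h$ in the interior of $K$ is feasible for large $n$, and the interior of $\mathcal K$ contains a translate of every finite set. The Hájek–Le Cam minimax bound [25, Ch. 8] is therefore the same as for the unrestricted shift experiment, namely $E\lambda(\mathcal N)$.

For c), contiguity and (12) give $\hat J_n\to J$ in probability under the local alternatives. The law of $\zeta_\theta$ has a density. Apply a) to a ball and to a symmetric slab. □

*Remark 4.2:* Minimaxity does not mean that (1) matches the constrained maximum-likelihood estimator at each parameter. At $\theta=0$, the limit law of that estimator [13], [14] has quadratic risk $p-1/2$, whereas $E|\zeta_0|^2=p$. On the other hand, the Wald statistic of that estimator converges to a mixture of chi-squared laws. The Wald statistic of (1) converges to $\chi_p^2$, both in the interior and at smooth boundary points.

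### B. Corners

*Theorem 4.3:* The limit law in Theorem 3.6 has the following properties.

a) For all $\theta\in\mathcal K$, $E|\zeta_\theta|^2\le p+3k$.

b) Let $\theta=0$ and $V(t)=e^{-t/2}W(e^t)$. Then $|W(1)|^2\sim\chi_k^2$, and

$$E|\zeta_0|^2=p+k-\int_0^\infty e^{-t/2}E|V(t)-V(0)|^2\,dt\le p+k. \tag{19}$$

c) Whenever $2\le k\le p$, there is a cone $\mathcal K$, defined by $k$ independent linear inequalities, for which $E|\zeta_0|^2>p+k-2$.

*Proof:* The component of $\zeta_\theta$ orthogonal to $\mathcal E$ is standard normal and contributes $p-k$ to the risk. We work in $\mathcal E$ from now on. By Itô's formula and (4),

$$|W(t)|^2=2\int_0^tW'dB+kt+2\int_0^tW'\theta\,ds.$$

Since $W'\theta\le0$, we have $E|W(1)|^2\le k$. Minkowski's inequality gives a).

When $\theta=0$, the same formula shows that $|W|^2$ is a squared Bessel process of dimension $k$. Hence $|W(1)|^2\sim\chi^2_k$, and

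$$E|\zeta_0|^2=p+k-2E[B(1)'W(1)]. \tag{20}$$

Define a two-sided Brownian motion $\beta$ by $d\beta(t)=e^{-t/2}dB(e^t)$. By Brownian scaling, $V$ and the increments of $\beta$ are jointly stationary. The process $V$ solves $dV=d\beta-\frac12V\,dt$ with normal reflection in $\mathcal D$. We claim that

$$E\big[V(t)'(\beta(t)-\beta(0))\big]=E|V(t)-V(0)|^2,\qquad t\ge0. \tag{21}$$

For $\delta>0$, let $V^\delta$ be the stationary solution of

$$dV^\delta=d\beta-g_\delta(V^\delta)\,dt,\qquad g_\delta(y)=\frac y2+\frac{y-\Pi_{\mathcal D}y}{\delta}.$$

The drift is a gradient, so $V^\delta$ is reversible. Put $\mathcal A=\int_0^tg_\delta(V^\delta)\,ds$, so that

$$\beta(t)-\beta(0)=V^\delta(t)-V^\delta(0)+\mathcal A.$$

Reversibility, followed by the independence of $V^\delta(0)$ and $\beta(t)-\beta(0)$, gives

$$E[V^\delta(t)'\mathcal A]=E[V^\delta(0)'\mathcal A]=E\big[V^\delta(0)'(V^\delta(0)-V^\delta(t))\big].$$

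The last two displays prove (21) for $V^\delta$.

To pass to the limit, note that $y'g_\delta(y)\ge|y|^2/2$, so $E|V^\delta(t)|^2\le k$. For both the penalized and the reflected equation, two solutions with the same noise approach each other at exponential rate $1/2$. Thus $V^\delta(t)$ and $V(t)$ are within $\sqrt k\,e^{-(t+T)/2}$, in $L^2$, of the respective solutions started from zero at time $-T$.

For Lipschitz coefficients and a convex domain, penalized solutions converge in $L^2$ to the reflected solution, uniformly on bounded intervals [24, Theorem 4.1]. Letting $\delta\to0$ and then $T\to\infty$ gives $V^\delta(t)\to V(t)$ in $L^2$. This proves (21).

Now $W(1)=V(0)$, and

$$B(1)=\int_{-\infty}^0e^{s/2}d\beta(s)=\frac12\int_0^\infty e^{-t/2}\big(\beta(0)-\beta(-t)\big)\,dt.$$

Substituting into (20), and using (21) and stationarity, yields (19).

For c), choose a simplicial cone $\mathcal D\subset\mathcal E$ all of whose rays are within angle $\omega$ of a unit vector $e$. Its polar $\mathcal K$ is defined by $k$ independent inequalities. Since $\big|W-|W|e\big|\le\omega|W|$,

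$$E[B(1)'W(1)]\le E\big[e'B(1)\,|W(1)|\big]+\omega k\le(\operatorname{Var}\chi_k)^{1/2}+\omega k.$$

From $E\chi_k\,E\chi_{k+1}=k$ and $E\chi_{k+1}\le\sqrt{k+1}$, we get $\operatorname{Var}\chi_k\le k/(k+1)$. The right side is therefore less than one for small $\omega$, and (20) gives c). □

*Remark 4.4:* The cones in c) occur in estimation problems satisfying all our assumptions. Take any model satisfying C1)–C4) near an interior point $\varphi^*$, and let $G$ be the intersection of $\varphi^*+J^{-1/2}\mathcal K$ with a small ball about $\varphi^*$. Theorem 3.3 a) then gives A1). The limiting risk exceeds $p$, so the half-space hypothesis in Theorem 4.1 cannot be dropped. Taking $k=p$ shows that the factor two in the bound $E|\zeta_0|^2\le2p$ cannot be improved uniformly in the dimension.

## V. Examples

In both examples, we assume C4) and A1).

*Example 1 (A Forbidden Transition):* Consider a three-state HMM with a finite alphabet. Suppose that $a_{13}^*=0$, while all other transition probabilities and all emission probabilities are bounded away from zero on $G$. Conditions C1) b), C2), and C3) hold. Take $a_{13}$ as the first coordinate of $\varphi$, and suppose that $a_{13}\ge0$ is the only active constraint. By (18), the averaged estimate satisfies

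$$\sqrt n\,\bar a_{13,n}\Rightarrow\sqrt{(J^{-1})_{11}}\;|\mathcal N_1|.$$

The statistic $n\bar a_{13,n}^2/(\hat J_n^{-1})_{11}$ thus has the $\chi_1^2$ limit that would be used if the boundary were ignored.

*Example 2 (Equal Noise Levels):* The nonlinear autoregression simulated in [1, Sec. VI] is

$$Y_n=\exp(-b_{X_n}Y_{n-1}^2)+\sigma_{X_n}\epsilon_n,$$

with standard normal $\epsilon_n$ and $\sigma_1^*=\sigma_2^*$. Suppose that the transition probabilities, the $b_i$, and the $\sigma_i$ are bounded away from zero on $G$. The regression functions are bounded, so C1) a), C2), and C3) hold. If one imposes $\sigma_1\le\sigma_2$ and no other constraint is active, the true parameter is a smooth boundary point. By Theorem 4.1, the usual two-sided intervals for all six parameters remain asymptotically exact.

## VI. Conclusion and Extensions

Averaging the observations before projecting has an asymptotic effect that cannot be seen at interior points. The sum of the scores retains the displacement removed by each projection, and the sum of the iterates becomes the boundary term of a reflected process. Under our assumptions, this preserves the root-$n$ rate for every convex constraint set, and it gives minimax estimation with standard inference at smooth boundary points.

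We have not treated misspecified models in which the mean score is nonzero at the constrained optimum. Nor have we found the largest risk over local alternatives at corners. For $k\ge2$, Theorem 4.3 places its supremum over all cones between $p+k-2$ and $p+3k$.
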